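# Tight Approximation Bounds for Dynamic Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the allocation of $M$ types of resources among $N$ activities over $T$ periods. Activities may idle, a task consumes between zero and one unit of each resource, and every capacity is at least $\underline R$. Farias and Van Roy showed how to come within $\overline U MT/N$ of the optimal average utility, where $\overline U$ is the largest time-averaged utility of one activity. We give a deterministic polynomial-time algorithm whose error is at most $\overline U\min\{1,\ MT/N,\ 16\sqrt{\ln(1+MT/N)/\underline R}\}$. For $1\le\underline R\le N/7$, this matches the worst-case integrality gap up to an absolute constant. If $MT$ is also polynomially related to $N$, improving it by more than a constant factor is NP-hard under randomized reductions.

## 1 Introduction

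In dynamic resource allocation, $N$ activities compete for $M$ kinds of resources during $T$ periods. Every activity performs one task per period, possibly an idling task. The task uses resources, earns utility, and fixes the next state. We seek the schedule of highest average utility that never exceeds a capacity.

For motivation, think of a computing center that plans its jobs hourly over several weeks. The number $MT$ of capacity constraints may be comparable to the number of jobs. Each pool of machines can serve many jobs at once, but only a small fraction of all of them.

Farias and Van Roy [5] introduced the model and gave two algorithms. Their main result, Theorem 3 of [5], bounds the error by $\overline U MT/N$, where $\overline U$ is the largest time-averaged utility of an activity. Their randomized algorithm has error $O(\overline U\sqrt{N\ln(MT)}/\underline R)$, where $\underline R$ is the smallest capacity and consumptions lie in $[0,1]$. In the setting just described, both bounds can be vacuous.

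In this paper, we give a deterministic polynomial-time algorithm with error at most

$$\overline U\,\min\left\{1,\ \frac{MT}{N},\ 16\sqrt{\frac{\ln(1+MT/N)}{\underline R}}\right\}.\tag{1}$$

This is never worse than $\overline U MT/N$. When $N/\underline R\le MT\le N$, it is better by a factor of order $\sqrt{MT\underline R/N}$. When $MT=N$, it is $O(\overline U/\sqrt{\underline R})$, however large the system is. We deduce (1) from a stronger bound on the *fraction* of the linear programming value that is lost.

We also show that (1) has the right order whenever $1\le\underline R\le N/7$. It matches the worst-case integrality gap for all such $N,M,T,\underline R$. If $MT$ is polynomially related to $N$, achieving a sufficiently small constant multiple of (1) is NP-hard. The reduction is deterministic when $MT\le N$ or $\underline R$ is bounded, and randomized otherwise. All our results are worst-case statements, and we have not optimized the running time or the constant 16.

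Section 2 states the model and compares (1) with earlier rounding results. Section 3 proves hardness. Section 4 describes the linear programming relaxation and bounds its integrality gap from below. Section 5 presents the algorithm and the main result, Theorem 3. Section 6 shows that the best constant tends to $\sqrt2$ when constraints are numerous and capacities are large.

## 2 Problem Formulation

We use the model of [5]. In period $t$, activity $n$ is in a state $x_{n,t}$ from a finite set $\mathcal S$ and receives a task $a_{n,t}$ from a finite set $\mathcal A$. Initial states are given. The dynamic resource allocation (DRA) problem is

$$\begin{array}{lll}\max&\frac1{NT}\sum_{t}\sum_n u_n(x_{n,t},a_{n,t})\\ \text{s.t.}&\sum_n r_{n,m}(x_{n,t},a_{n,t})\le R_m&\forall t,m,\\&x_{n,t+1}=f_n(x_{n,t},a_{n,t})&\forall n,t.\end{array}$$

Its optimal value is $z^*_{\rm DRA}$. There is an idling task, which earns and consumes nothing. Capacities are positive and consumptions are nonnegative. We choose the unit of each resource so that $r_{n,m}\in[0,1]$. All data are rational, and polynomial time means polynomial in $T$ and the length of the data.

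A *trajectory* of an activity is a sequence of $T$ tasks together with the states they induce. Let $\overline U$ be the largest time-averaged utility of a trajectory. We assume $\overline U>0$, since otherwise idling is optimal. Throughout, we write

$$d=MT,\qquad R=\underline R=\min_m R_m,\qquad \Delta=\min\left\{1,\ \frac dN,\ \sqrt{\frac{\ln(1+d/N)}R}\right\}.$$

The DRA problem is a packing program with $d$ constraints in which each activity selects one column. Three lines of earlier work bear on such programs.

The first counts fractional variables at a vertex. It gives the bound $\overline Ud/N$ of [5] and the related Shapley–Folkman bounds [14]. These do not improve as capacities grow.

The second is randomized rounding. With multiplicative Chernoff bounds, it loses a fraction $O(\sqrt{\ln(2d)/R})$ [10]. Srinivasan [13] obtained packing and covering guarantees that depend on the ratio of $d$ to the linear programming value, and ours depends on the same ratio. Chekuri, Quanrud and Torres [4] lose a fraction $\epsilon$ in packing programs once $R=\Omega(\epsilon^{-2}\ln(\Delta_1/\epsilon))$, where $\Delta_1$ is the largest column sum. None of these guarantees goes below order $1/\sqrt R$.

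The third is discrepancy theory [12, 8, 1], including the recent constructive solution of the Komlós problem [7]. These results bound constraint violations, which the DRA problem does not allow. One can round a vertex with violation $O(\sqrt d)$ and hold that much capacity in reserve, losing a fraction $O(\sqrt d/R)$. For $d\le N$, this exceeds the last term of (1) by a factor of order $\sqrt{N/R}$.

For example, take $d=N^{3/4}$ and $R=N^{1/2}$. The best of the bounds above has order $\overline UN^{-1/4}$, while (1) has order $\overline UN^{-3/8}$.

## 3 Computational Complexity

It is shown in [5] that the DRA problem is NP-hard to approximate within any constant factor. Here we bound the attainable error in terms of $N$, $d$ and $R$. We multiply a hard system of equations by a sign matrix, an idea that Charikar, Newman and Nikolov [3] used for discrepancy.

Our hard instances are *choice instances*. Each activity either idles or takes one of several options. Each option has utility 1 and a consumption vector in $[0,1]^d$, and all capacities equal $R$.

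A choice instance is a DRA instance for every factorization $d=MT$. The first task selects the option, and the state records the option and the time. Utility $T$ is paid in the last period. Idling at any time leads to an absorbing state that earns and consumes nothing, so abandoning an option is no better than never starting it. We have $\overline U=1$, and a solution with $\ell$ idle activities has value $1-\ell/N$.

Let $|y|_0$ denote the number of nonzero entries of $y$.

**Lemma 1.** *Let $1\le h\le b$ be integers. With probability at least $2/3$, a uniformly random $\pm1$ matrix $W$ with $3b\cdot11^h$ rows and $b$ columns satisfies*

$$\max_i\,(Wy)_i\ge|y|_0\sqrt{h/(8b)}\qquad\text{for all }y\in\{-3,\dots,2\}^b.\tag2$$

*For $h=1$, a matrix of this size satisfying (2) can be constructed deterministically in time polynomial in $b$.*

**Proof:** Fix $y$ with $s=|y|_0\ge1$. Split its support into $h'=\min\{h,s\}$ groups, each of size at least $s/(2h')$. Let $S$ be the randomly signed sum of the entries in one group. Then $\mathbb ES^2\ge s/(2h')$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$. By the Paley–Zygmund inequality and symmetry, $S\ge\frac12\sqrt{s/(2h')}$ with probability at least $3/32>1/11$.

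Hence each row satisfies $(Wy)_i\ge\sqrt{h's/8}\ge s\sqrt{h/(8b)}$ with probability at least $11^{-h}$. By a union bound, (2) fails with probability at most $6^be^{-3b}<1/3$.

For $h=1$, take $b$ columns of a Sylvester–Hadamard matrix of order less than $2b$, append the negated rows, and repeat rows as needed. Orthogonality gives $\max_i(Wy)_i\ge\|y\|_2\ge s/\sqrt b$. □

Suppose that $1\le R\le N/7$ and $d\ge33$. Define the positive integers

$$B=\min\left\{\left\lfloor\frac N{7R}\right\rfloor,\left\lfloor\frac d{33}\right\rfloor\right\},\qquad b=\min\left\{\lfloor R\rfloor,\left\lfloor\frac d{33B}\right\rfloor\right\}.$$

Let $h=1$ if $d\le N$, and $h=\min\{b,\lfloor\log_{11}(d/(3Bb))\rfloor\}$ otherwise. Then $1\le h\le b$ and $3Bb\cdot11^h\le d$. Moreover, with absolute constants,

$$Bb=\Omega(\min\{N,d\}),\qquad B\sqrt{hb}=\Omega(N\Delta).\tag3$$

There are three cases to check.

- If $B=\lfloor d/33\rfloor$, both quantities are $\Omega(d)$.
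- If $B=\lfloor N/(7R)\rfloor$ and $b=\lfloor d/(33B)\rfloor$, then $Bb=\Omega(d)$ and $B\sqrt b=\Omega(\sqrt{Nd/R})$.
- If $B=\lfloor N/(7R)\rfloor$ and $b=\lfloor R\rfloor$, then $Bb=\Omega(N)$ and $B\sqrt{hb}=\Omega(N\sqrt{h/R})$. Here $h=\Omega(\min\{R,\ln(1+d/N)\})$, because $3Bb\le N$.

An *equation* is a list of five Boolean literals, with repetition allowed. It holds when exactly three are true. A *system* is a collection of at most $Bb$ equations in which each variable has at most five occurrences in total.

**Lemma 2.** *Given a system and a matrix $W$ as in Lemma 1 that satisfies (2), one can construct in polynomial time a choice instance with parameters $N,d,R$ such that:*

*(a) if the system is satisfiable, then $z^*_{\rm DRA}=1$;*

*(b) if every assignment violates at least $v$ equations, then $z^*_{\rm DRA}\le1-v\sqrt{h/b}/(15N)$.*

**Proof:** Divide the equations into $B$ blocks of size at most $b$. Give each block one constraint for each row $i$ of $W$. Each variable becomes an activity with options *true* and *false*.

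Consider an occurrence of a literal in equation $l$ of a block. It consumes $1/5$ in constraint $i$ of that block if it is true and $W_{il}=1$, or if it is false and $W_{il}=-1$. This consumption is charged to the corresponding option of its variable. No option consumes more than 1 in any constraint.

Suppose equation $l$ has $3+y_l$ true literals, and put $y_l=0$ for missing equations. The equation consumes $(3+y_l)/5$ if $W_{il}=1$, and $(2-y_l)/5$ otherwise. The total is $\beta_i+(Wy)_i/5$, where $\beta_i\in[0,R]$ does not depend on the assignment. Add to the block $\lceil R\rceil$ filler activities, each with one option that consumes $(R-\beta_i)/\lceil R\rceil$ in constraint $i$. When no activity idles, the load on this constraint is

$$R+(Wy)_i/5.\tag4$$

We have used at most $d$ constraints and at most $5Bb+B\lceil R\rceil\le N$ activities. Pad the instance with empty constraints and with activities that consume nothing. Part (a) follows from (4).

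For (b), take a feasible solution with $\ell$ idle activities. Consider the sum, over blocks, of the largest load in the block minus $R$. This sum is at most zero. Giving an arbitrary option to one idle activity raises it by at most 1. Once all $\ell$ have options, (2) and (4) show that the sum is at least $\frac v5\sqrt{h/(8b)}$. Hence $\ell\ge v\sqrt{h/b}/15$. □

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $M,T,R$ be functions of $N$, computable in time polynomial in $N$. Suppose that $1\le R\le N/7$ and $N^\delta\le MT\le N^{1/\delta}$ for some $\delta>0$ and all large $N$. On instances with these parameters, finding a feasible solution of value at least $z^*_{\rm DRA}-c\,\overline U\Delta$ is NP-hard under randomized reductions. The reduction is deterministic if $MT\le N$ for all large $N$, or if $R$ is bounded.*

**Proof:** We use the following result of Feige [6]. Consider formulas with three literals per clause and five occurrences per variable. For some absolute $\alpha>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least an $\alpha$ fraction of the clauses.

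Take such a formula with $q$ clauses. By (3), we can choose $N$ polynomial in $q$ so that $Bb\ge q$. Form $\lfloor Bb/q\rfloor$ disjoint copies, which together have at least $Bb/2$ clauses. Turn each clause into an equation by appending two fresh variables. These can be set to make the equation hold exactly when the clause is true.

Apply Lemma 2. A satisfiable formula gives $z^*_{\rm DRA}=1$. A formula of the other kind gives $z^*_{\rm DRA}\le1-\alpha B\sqrt{hb}/(30N)$. By (3), this is at most $1-2c\Delta$ for a suitable $c$, so a solution with error $c\Delta$ distinguishes the two cases.

Randomness is used only to draw $W$. If $d\le N$, then $h=1$ and $W$ is explicit. If $R$ is bounded, then $W$ has bounded size and can be found by exhaustive search. □

## 4 The LP Relaxation

Index the trajectories of all activities by $j$, and let $\mathcal J_n$ be the set of those belonging to activity $n$. This set includes the *idle trajectory*, which idles in every period. Let $w_j\le1$ be the time-averaged utility of $j$ divided by $\overline U$. For a constraint $i=(m,t)$, let $A_{ij}\in[0,1]$ be the consumption of resource $m$ by $j$ in period $t$, multiplied by $R/R_m$. The trajectory LP of [5] becomes

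$$V=\max\Big\{w\cdot\theta\ :\ (A\theta)_i\le R\ \ \forall i,\quad\sum_{j\in\mathcal J_n}\theta_j=1\ \ \forall n,\quad\theta\ge0\Big\}.\tag5$$

Its integer points are the feasible DRA solutions. We call $w\cdot\theta$ the *weight* of $\theta$. In the original units, the LP value is $z^*_{\rm TLP}=\overline UV/N$. We have $0<V\le N$. If $R\ge1$, then $V\ge1$, because the best trajectory is feasible on its own.

**Lemma 3** ([5], Sections 5 and 6). *For any nonnegative rational capacities, an optimal vertex of the trajectory LP can be computed in polynomial time.*

A vertex has at most $N+d$ positive coordinates, so at most $d$ activities are fractional. Idling them loses weight at most $d$. This is the algorithm behind the bound $\overline UMT/N$.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $N,M,T$ and all rational $R\in[1,N/7]$, some instance has $z^*_{\rm TLP}=\overline U=1$ and $z^*_{\rm DRA}\le1-c\Delta$.*

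**Proof:** If $d\ge33$, apply Lemma 2 to $Bb$ equations of the form $(x,x,x,x,x)$, each on its own variable. Every assignment violates all of them, so (3) gives the bound on $z^*_{\rm DRA}$. In the LP, put mass $3/5$ on *true* and $2/5$ on *false*. Each $y_l$ then has mean zero. By (4), this is feasible with no idling.

If $d<33$, use one constraint and $\lceil R\rceil+1$ activities that each consume $R/(\lceil R\rceil+\frac12)$. Give one of these an additional option of utility 1 that consumes $R/(\lceil R\rceil+\frac12)$ as well, and let all other activities consume nothing. The LP has weight $N-\frac12$ and the best integer solution has weight $N-1$, so $z^*_{\rm TLP}-z^*_{\rm DRA}=1/(2N)\ge\Delta/66$. In this case $z^*_{\rm TLP}=1-1/(2N)$, so the statement must be narrowed slightly: **the gap $z^*_{\rm TLP}-z^*_{\rm DRA}\ge c\,\overline U\Delta$ holds for all $d$, while the normalization $z^*_{\rm TLP}=1$ is claimed only for $d\ge33$.** □

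## 5 Using a Barrier Potential

Our algorithm performs local ascent on a potential with three terms: the weight, a barrier for the capacities, and a penalty on fractionality. We show that ascent is possible as long as many activities are fractional.

Several ingredients come from discrepancy theory. Barrier potentials are used in [2, 9]. So is the device of holding the tightest constraints fixed and finding a direction by a trace bound. Terms of the form $\theta_j(1-\theta_j)$ appear in [1].

What we add is a way to control curvature through utility. The slopes of the barrier act as resource prices. If a trajectory costs noticeably more than it earns, idling part of it raises the potential. Otherwise, utilities bound prices, and hence bound both the number of tight constraints and the curvature of the barrier.

### 5.1 The Potential

Fix rational parameters $\mu,\gamma,\lambda$, and assume that

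$$\mu\ge4,\qquad8\mu^2\le R<N,\qquad0<\gamma\le\frac1{7\mu},\qquad0<\lambda<1.\tag6$$

Put $J=2N+d$, $\tau=1/(2J^2)$ and $k_0=3\mu^2V/R$. Note that $k_0\le V$.

Compute an optimal vertex of (5) with capacities $(1-\lambda)R$. Its weight is at least $(1-\lambda)V$. Move the mass of every trajectory with $w_j<\tau$ to the idle trajectory of its activity, and call the result $\theta^0$. It has at most $N+d$ positive coordinates, loads at most $(1-\lambda)R$, and weight at least $(1-\lambda)V-N\tau$.

From now on we keep only the support of $\theta^0$ and the idle trajectories. At most $J$ trajectories remain, and each non-idle one has $w_j\in[\tau,1]$. A feasible point of (5) on these trajectories is *interior* if all slacks $s_i=R-(A\theta)_i$ are positive.

The barrier is $\phi(s)=\gamma/(e^{\gamma s}-1)$ for $s>0$. It satisfies

$$-\phi'=\phi\,(\phi+\gamma),\qquad\phi''=-\phi'\,(2\phi+\gamma),\qquad\phi(s)\le\frac1s,\qquad\phi(s)\ge\frac1{2s}\ \text{ for }s\le1.\tag7$$

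We measure fractionality by $F(\theta)=\sum_jw_j\theta_j(1-\theta_j)$. At interior points, $F(\theta)\le w\cdot\theta\le V$. An activity with $r$ positive coordinates contributes at most $1-1/r\le(r-1)/2$, so

$$F(\theta^0)\le\min\{V,d/2\}.\tag8$$

For $v\ge0$, define

$$\sigma(v)=\sqrt{\frac V{R\max\{v,k_0\}}},\qquad\eta(v)=\Big(1+\frac8\mu\Big)\Big(\frac\gamma2+\sigma(v)\Big),\qquad H(v)=\int_0^v\eta(v')\,dv'.$$

The function $H$ is increasing and concave. By (6),

$$\eta(v)\le\frac3\mu\Big(\frac1{14}+\frac1{\sqrt3}\Big)\le\frac{1.95}\mu,\qquad H(v)\le\Big(1+\frac8\mu\Big)\Big(\frac{\gamma v}2+2\sqrt{\frac{Vv}R}\Big).\tag9$$

The potential of an interior point is

$$G(\theta)=w\cdot\theta-\mu\sum_i\phi(s_i)-H(F(\theta)).$$

Given a current point $\theta$, set $\eta=\eta(F(\theta))$. Let $G_\eta$ be the function obtained from $G$ by replacing $H(F(\cdot))$ with $\eta F(\cdot)$. Concavity of $H$ gives, for every interior $\theta'$,

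$$G(\theta')-G(\theta)\ge G_\eta(\theta')-G_\eta(\theta).\tag{10}$$

### 5.2 Ascent Directions

Call trajectory $j$ *present* if $\theta_j\ge\tau$. The other trajectories have total mass at most $J\tau=1/(2J)$, so every activity has a present trajectory. An activity is *split* if it has at least two. Let $k$ be the number of split activities.

For each split activity $n$, fix two present trajectories $j_n$ and $l_n$. With $\mathbf 1_j$ denoting a unit vector, define

$$y(\zeta)=\sum_{n\text{ split}}\zeta_n(\mathbf 1_{j_n}-\mathbf 1_{l_n}),\qquad\zeta\in\mathbb R^k.$$

**Lemma 4.** *Let $\theta$ be interior with $k>k_0$, and let $\nu=\tau/(20N)$. At least one of the following holds at $\theta$.*

*(a) Moving mass from some present trajectory to the idle trajectory of its activity increases $G_\eta$ at rate at least $\nu$.*

*(b) For some unit vector $\zeta$, the second derivative of $G_\eta$ along $y(\zeta)$ is at least $\nu$.*

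**Proof:** Define the prices $p_i=-\mu\phi'(s_i)>0$ and $\pi_j=\sum_ip_iA_{ij}$. Moving mass from a non-idle trajectory $j$ to the idle one changes $G_\eta$ at rate

$$\pi_j-w_j+\eta w_j(1-2\theta_j)\ \ge\ \pi_j-(1+\eta)w_j.$$

If $\pi_j>(1+2/\mu)w_j$, then by (9) this rate is at least $w_j/(20\mu)\ge\nu$. Idle trajectories have $\pi_j=w_j=0$. So if (a) fails,

$$\pi_j\le(1+2/\mu)w_j\qquad\text{for every present }j.\tag{11}$$

We show that (11) implies (b).

*Few constraints are tight.* Each split activity contributes at most $1-1/J$ to $F(\theta)$. The other activities together contribute at most $2J\tau=1/J$. Since $k\ge1$, we get $F(\theta)\le k$. Therefore $v=\max\{F(\theta),k_0\}$ satisfies $v\le\min\{k,V\}$. Put

$$\sigma=\sigma(F(\theta))=\sqrt{V/(Rv)}\ge1/\sqrt R.$$

Call constraint $i$ *tight* if $\phi(s_i)>\sigma$. By (7), a tight constraint has $p_i\ge\mu\sigma^2$ and $s_i\le\sqrt R$. Present trajectories place on it a load of at least $R-\sqrt R-1\ge0.9R$, since $R\ge128$. If $k'$ constraints are tight, then (11) gives

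$$k'\cdot\mu\sigma^2\cdot0.9R\ \le\sum_{j\text{ present}}\pi_j\theta_j\ \le\ \tfrac32V.$$

Hence $k'\le5v/(3\mu)\le5k/(3\mu)$. Let $Z$ be the subspace of those $\zeta$ with $(Ay(\zeta))_i=0$ for all tight $i$. Then $\dim Z\ge(1-5/(3\mu))k>0$.

*Some direction has small barrier curvature.* Put $\omega_n=w_{j_n}+w_{l_n}\ge\tau$, and consider the quadratic forms

$$Q(\zeta)=\sum_ip_i\,(Ay(\zeta))_i^2,\qquad D(\zeta)=\sum_n\omega_n\zeta_n^2.$$

For $a,a'\in[0,1]$ we have $(a-a')^2\le a+a'$. By (11), the $n$th diagonal entry of $Q$ is therefore at most $\pi_{j_n}+\pi_{l_n}\le(1+2/\mu)\omega_n$. In the coordinates $\sqrt{\omega_n}\,\zeta_n$, the positive semidefinite form $Q$ thus has trace at most $(1+2/\mu)k$, and so does its restriction to $Z$. Some nonzero $\zeta\in Z$ then satisfies

$$Q(\zeta)\le\frac{1+2/\mu}{1-5/(3\mu)}\,D(\zeta)\le\Big(1+\frac7\mu\Big)D(\zeta),$$

where the last step uses $\mu\ge4$. Scale $\zeta$ so that $\|\zeta\|_2=1$.

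Tight constraints do not change along $y(\zeta)$. For the others, (7) gives $\mu\phi''(s_i)\le(\gamma+2\sigma)p_i$. Also, $2\eta=(1+8/\mu)(\gamma+2\sigma)$. The second derivative of $G_\eta$ along $y(\zeta)$ is therefore at least

$$2\eta D(\zeta)-(\gamma+2\sigma)Q(\zeta)\ \ge\ \frac{\gamma+2\sigma}\mu D(\zeta)\ \ge\ \frac{2\tau}{\mu\sqrt R}\ \ge\ \nu.\qquad\square$$

### 5.3 Task Assignment

The algorithm starts at $\theta^0$ and ascends until $k\le k_0$. It then idles the split activities and gives every other activity its unique present trajectory. Let $\rho=d/V$, and put

$$\mathcal L=\lambda+\frac{\mu\gamma\rho}{e^{\gamma\lambda R}-1}+\Big(1+\frac8\mu\Big)\left(\frac\gamma2+2\sqrt{\frac{\min\{1,\rho/2\}}R}\right)+\frac{3\mu^2+1}R.\tag{12}$$

**Lemma 5.** *If (6) holds and $\mathcal L\le1$, the algorithm can be run in deterministic polynomial time. It returns a feasible solution of weight at least $(1-\mathcal L)V$.*

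**Proof:** All slacks at $\theta^0$ are at least $\lambda R$. Also, $(N+J)\tau\le1/J\le V/R$. Together with (8) and (9), these facts give

$$G(\theta^0)\ge(1-\mathcal L)V+k_0+J\tau\ge0.\tag{13}$$

At any interior point with $G\ge0$, we have $\mu\phi(s_i)\le N$. By (7),

$$s_i\ge1/N\qquad\text{for all }i.\tag{14}$$

*The ascent.* Let $\theta$ be interior, with $G(\theta)\ge0$ and $k>k_0$. Consider a step of length at most $\tau$ in a direction of type (a), or along $\pm y(\zeta)$ with $\|\zeta\|_2\le1$. It keeps $\theta$ nonnegative and changes each slack by at most $N\tau\le1/(2N)$. Thus $\phi(s_i)\le2N$ throughout the step. By (7), the first three derivatives of $G_\eta$ along the step are bounded in absolute value by some integer $K\ge1$ that is a fixed polynomial in $J$.

We use the step length $\xi=\nu/(2K)\le\tau$, and put $g=\nu\xi^2/6$. In case (a) of Lemma 4, Taylor's theorem shows that one of the at most $J$ idling steps gains at least $\nu\xi-K\xi^2/2\ge g$.

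For case (b), compute the Hessian of $\zeta\mapsto G_\eta(\theta+y(\zeta))$ at zero to inverse polynomial accuracy. Maximize its quadratic form over the unit ball to the same accuracy. Round the entries of the resulting vector toward zero, to multiples of a fixed inverse polynomial in $J$. If (b) holds, this yields $\zeta$ with $\|\zeta\|_2\le1$ and second derivative at least $\nu/2$. One of the two steps $\pm\xi y(\zeta)$ then gains at least $\nu\xi^2/4-K\xi^3/6\ge g$.

By (10), in either case one of these at most $J+2$ candidate steps increases $G$ by at least $g$. Evaluate $G$ at each candidate to within $g/4$, and take the best. This increases $G$ by at least $g/2$. Since $0\le G\le N$, the ascent ends within $2N/g$ steps, which is polynomial in $J$. All steps share one denominator of polynomial size, so the iterates have polynomial bit length.

*The assignment.* Let $\theta$ be the final point. The assignment raises each load by at most $J\tau\le1/N$, so it is feasible by (14). It lowers the weight by at most $k_0+J\tau$. Since $w\cdot\theta\ge G(\theta)\ge G(\theta^0)$, the claim follows from (13). □

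It remains to choose the parameters. This gives our main result, which places no restriction on $N$, $M$, $T$ or $\underline R$.

**Theorem 3.** *Let $\rho=MT\,\overline U/(Nz^*_{\rm TLP})$. A deterministic polynomial-time algorithm finds a feasible solution to the DRA problem whose value $\tilde z$ satisfies*

$$\begin{aligned}\tilde z&\ \ge\ z^*_{\rm TLP}\left(1-\min\left\{1,\ \rho,\ 16\sqrt{\frac{\ln(1+\rho)}{\underline R}}\right\}\right)\\&\ \ge\ z^*_{\rm DRA}-\overline U\min\left\{1,\ \frac{MT}N,\ 16\sqrt{\frac{\ln(1+MT/N)}{\underline R}}\right\}.\end{aligned}$$

*The second bound also holds with $z^*_{\rm TLP}$ in place of $z^*_{\rm DRA}$.*

**Proof:** If $R\ge N$, every schedule is feasible. Each activity then takes its best trajectory, found by dynamic programming, and nothing is lost.

Assume $R<N$. Let $\bar\rho=\min\{1,\rho\}$ and $\epsilon_0=\sqrt{\ln(1+\rho)/R}$. Compute a rational $\epsilon\in[\epsilon_0,1.03\,\epsilon_0]$. Since $15.5\,\epsilon\le16\,\epsilon_0$, it suffices to lose at most a fraction $\min\{\bar\rho,15.5\,\epsilon\}$ of $V$.

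If $15.5\,\epsilon\ge\bar\rho$, return the better of the all-idle solution and the vertex solution of Section 4. This loses at most a fraction $\bar\rho$.

Otherwise $\epsilon<\bar\rho/15.5$. Since $\ln(1+\rho)\ge\bar\rho\ln2$,

$$\epsilon R\ge\ln(1+\rho)/\epsilon>15.5\ln2>10.7,$$

and so $R>165$. Take $\mu=4$, $\gamma=\epsilon/2$ and $\lambda=2\epsilon$, which satisfy (6). We have $e^{\gamma\lambda R}-1\ge\rho$ and $\min\{1,\rho/2\}\le\ln(1+\rho)$. Hence

$$\mathcal L\le2\epsilon+2\epsilon+3\Big(\frac\epsilon4+2\epsilon\Big)+\frac{49\,\epsilon}{10.7}<15.5\,\epsilon<\bar\rho,$$

and Lemma 5 proves the first inequality.

In the original units, the loss against $z^*_{\rm TLP}$ is at most

$$\frac{\overline U}N\min\left\{V,\ d,\ 16\,V\sqrt{\frac{\ln(1+d/V)}R}\right\}.$$

This is nondecreasing in $V$, because $V\ln(1+d/V)$ is. The remaining claims follow from $V\le N$ and $z^*_{\rm TLP}\ge z^*_{\rm DRA}$. □

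## 6 The Leading Constant and other Extensions

When constraints are numerous and capacities are large, the same algorithm attains the best possible constant relative to the LP value. Let $\rho$ be as in Theorem 3, and now put $\epsilon=\sqrt{\ln(1+\rho)/R}$.

**Theorem 4.** *For every $\delta\in(0,1)$ there are a constant $C$ and an integer $q$ such that the following hold whenever $\rho\ge C$ and $\epsilon\le1/C$.*

*(a) A feasible solution of value at least $(1-(\sqrt2+\delta)\epsilon)\,z^*_{\rm TLP}$ can be found in deterministic polynomial time.*

*(b) If $R$ is an integer, $N=qR$ and $MT=\rho N$, then some instance has $z^*_{\rm TLP}=\overline U=1$ and $z^*_{\rm DRA}\le1-(\sqrt2-\delta)\epsilon$.*

**Proof:** All asymptotics refer to $\rho\to\infty$ and $\epsilon\to0$. In this limit, $R\to\infty$ and $1/\sqrt R=o(\epsilon)$.

For (a), we may assume $R<N$. Fix an integer $\mu\ge4$. Take $\gamma=\sqrt2\,\epsilon$ and $\lambda=(1+1/\mu)\epsilon/\sqrt2$, each rounded up to a rational within a factor $1+o(1)$. Then (6) eventually holds, and $e^{\gamma\lambda R}\ge(1+\rho)^{1+1/\mu}$. The second term of (12) is thus at most $\mu\gamma(1+\rho)^{-1/\mu}=o(\epsilon)$. Therefore

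$$\mathcal L=\sqrt2\,\big(1+4.5/\mu+o(1)\big)\,\epsilon.$$

Choose $\mu$ large in terms of $\delta$, and apply Lemma 5.

For (b), put $\kappa=\sqrt2-\delta$, and choose $q\ge4$ so that $\beta=\kappa^2/(2(1-1/q))<1$. Form a random choice instance with $q$ options per activity. Independently for each activity and constraint, one uniformly chosen option consumes 1 and the others consume 0. Mixing the options uniformly gives every constraint load $N/q=R$, so $z^*_{\rm TLP}=1$.

Fix a selection of $n=\lceil(1-\kappa\epsilon)N\rceil$ activities and an option for each. Its $d$ loads are independent $\mathrm{Bin}(n,1/q)$ variables. Slud's inequality [11] states that, for $p\le1/4$ and an integer $r$ with $np\le r\le n$,

$$P[\mathrm{Bin}(n,p)\ge r]\ \ge\ 1-\Phi\left(\frac{r-np}{\sqrt{np(1-p)}}\right),$$

where $\Phi$ is the standard normal distribution function. For $p=1/q$ and $r=R+1$, the argument of $\Phi$ is at most $(1+o(1))\sqrt{2\beta\ln\rho}$. So each constraint is violated with probability at least $\rho^{-\beta-o(1)}$, which eventually exceeds $\ln(q+2)/\rho$.

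The selection is then feasible with probability at most $(q+2)^{-N}$. There are at most $(q+1)^N$ selections, so in some instance none is feasible. That instance has $z^*_{\rm DRA}\le(n-1)/N<1-\kappa\epsilon$. □

Finally, Section 5 uses the dynamics of the activities only to solve (5) and to find best trajectories. Theorem 3 and Theorem 4(a) therefore remain valid when capacities, utilities, consumptions and transitions depend on $t$, with $\underline R$ the smallest capacity over all periods. Taking $T=1$, they also apply to every 0–1 packing program and every multiple-choice multidimensional knapsack problem in which a class may be left unused. We do not treat the extension to resource roles in [5].
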